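# The Price of Retuning Staleness: Sharp Limits and a Repair for Adaptive Compressed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Training over wide-area networks combines Top-$k$ compression, which saves bandwidth, with delayed aggregation, which hides latency. DeCo-SGD (Lu et al.) retunes the compression ratio $\delta$ and the staleness $\tau$ every $E$ iterations, but its convergence is known only when both are frozen. We ask how often the staleness can be retuned. Each change of $\tau$ makes the server skip or repeat a message, and error feedback never learns of it. We determine the worst-case cost up to constant factors.

Let $\sigma$ measure gradient noise, and let $\zeta$ and $Z$ measure data heterogeneity. The critical retuning interval is $E=\Theta(Z/\sqrt\delta)$. Below it, the method can diverge with exact gradients and arbitrarily small stepsizes. Above it, the squared gradient norm has an error floor of order
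$$\frac{\zeta^2/\delta+\sigma^2\log^2(1/\delta)}{E^2},$$
which no constant stepsize and no number of workers removes. A floor persists with IID data, constant latency and random bandwidth. Applying each message exactly once removes both the floor and the restriction on $E$, at no communication cost.

## 1. Introduction

Large models are increasingly trained across data centers, over links that are slow and whose quality changes during a run. Gradient compression with error feedback [2], [3] reduces the traffic, and delayed aggregation [4] overlaps it with computation. Lu et al. [1] analyze the combination for a fixed ratio $\delta$ and a fixed staleness $\tau$. They then propose DeCo-SGD, which measures the network and chooses a new pair every $E$ iterations.

The step from fixed to changing parameters has not been analyzed. At iteration $t$, the server applies message number $t-\tau$. When $\tau$ drops by one, a message is skipped. When $\tau$ rises by one, a message is applied twice.

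For an uncompressed gradient, this only changes the weight of an unbiased sample. A Top-$k$ message is different, because it carries the whole accumulated history of a few coordinates. For example, Top-1 with error feedback and constant gradient $(1,0.6)$ sends the second coordinate only in every second message. A server that skips those messages never hears of that coordinate.

This raises a question that, to our knowledge, has not been asked: *how often can the staleness be changed before error feedback stops working?* Our contributions are as follows.

- We bound the size of each individual Top-$k$ message under stochastic gradients. With this tool, we give the first convergence guarantee for DeCo-SGD itself, for non-convex and strongly convex objectives.
- We prove matching lower bounds for the critical interval and for both terms of the error floor, including the logarithm. The contraction property of Top-$k$, on which existing analyses rest, cannot give these rates.
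- We give a server rule that converges under arbitrarily frequent retuning.

Our results concern Algorithm 2 of [1] as printed. We have not examined its implementation, and we report no experiments.

## 2. Preliminaries

### 2.1 The Optimization Problem

A server and $n$ workers minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. We assume $f^*=\inf f>-\infty$ and write $F_0=f(x_0)-f^*$. The compressor $\mathrm{Top}_k$ keeps the $k$ entries of largest magnitude, with ties going to the lowest index. Throughout, $d=mk$ for an integer $m\ge2$, and $\delta=1/m$.

### 2.2 DeCo-SGD

A *schedule* is a sequence $(\tau_t,\delta_t)$, with $k_t=\delta_td$ an integer. Given a stepsize $\gamma$, stochastic gradients $g_t^i$ at $x_t$, and $e_0^i=0$, the method runs
$$\Delta_t^i=\mathrm{Top}_{k_t}(e_t^i+\gamma g_t^i),\qquad e_{t+1}^i=e_t^i+\gamma g_t^i-\Delta_t^i,\qquad x_{t+1}=x_t-\Delta_{t-\tau_t}.\tag{1}$$
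A symbol without a worker index denotes the average over workers. Gradients, errors and messages with negative time index are zero.

The DeCo rule chooses the schedule at multiples of $E$, from the measured bandwidth $\bar a$ and latency $b$. We use units in which the computation time and the size of a gradient are $1$. The rule minimizes
$$\phi(\delta',\tau')=\frac{1-\delta'}{\delta'(1-\delta'/2)^{\tau'}},\qquad \delta'=\min\{(\tau'-b)\bar a,\ \bar a,\ 1\},$$
over integers $\lfloor b\rfloor+1\le\tau'\le\lceil b+1/\bar a\rceil$.

## 3. Theoretical Analysis of DeCo-SGD

All proofs are in the Appendix.

### 3.1 Assumptions

Let $\mathcal F_t$ be generated by the stochastic gradients with index less than $t$. The first three assumptions follow [1], with the conditioning made explicit.

**Assumption 1** (Smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Noise). We have $g_t^i=\nabla f_i(x_t)+\xi_t^i$. Given $\mathcal F_t$, the $\xi_t^i$ are independent across workers, with mean zero and second moment at most $\sigma^2$.

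**Assumption 3** (Heterogeneity). For some $\zeta\ge0$ and $Z\ge1$, and all $x$,
$$\tfrac1n\textstyle\sum_i\|\nabla f_i(x)\|^2\le\zeta^2+Z^2\|\nabla f(x)\|^2.$$

**Assumption 4** (Schedule). We have $0\le\tau_t\le\tau$ and $\delta\le\delta_t\le\rho\delta$. Changes of $\tau_t$ have size at most $J$ and are at least $E$ iterations apart.

Schedules are deterministic. A random schedule that is independent of the sampling is handled by conditioning on it. We treat $J$ and $\rho$ as constants. Our lower bounds use $J=1$ and $\rho\le2$.

### 3.2 Theoretical Tool: Leaks and Peak Message Size

**Step 1: Isolating the effect of retuning.** Let $p_t=t-\tau_t$, with $\tau_{-1}=\tau_0$, and let $S_p=\sum_{s\le p}\Delta_s$. Define the *leak*
$$\lambda_t=S_{p_t-1}-S_{p_{t-1}}.$$
It is zero unless the staleness changes at time $t$. For a unit change, it is the skipped message or minus the repeated one.

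We have $-\Delta_{p_t}=-(S_{p_t}-S_{p_{t-1}})+\lambda_t$ and $S_{p-1}=\gamma\sum_{s<p}g_s-e_p$. Therefore
$$x_t=x_0-\gamma\sum_{s<t'}g_s+e_{t'}+\sum_{r<t}\lambda_r,\qquad t'=p_{t-1}+1.\tag{2}$$
The nested virtual sequences of [1] handle the error $e_{t'}$ and the gradients in flight. The last sum is new, and it can grow linearly in $t$.

**Step 2: Bounding one message.** The schedule may single out the largest messages, so a bound on their average size is not enough. Write $[\![X]\!]=(\mathbb E\|X\|^2)^{1/2}$. For a family indexed by workers, write $[\![X^\bullet]\!]=(\frac1n\sum_i\mathbb E\|X^i\|^2)^{1/2}$. Let $\Lambda=\log_2(2/\delta)$.

**Lemma 1** (Peak message size). *Let Assumption 2 hold and let $\delta\le\delta_s\le\rho\delta$. Suppose $[\![\nabla f_\bullet(x_s)]\!]\le M\exp\frac{t-s}{4m}$ for $0\le s\le t$. Then*
$$[\![e_t^\bullet]\!]\le\gamma\,(4mM+\sqrt m\,\sigma),\qquad [\![\Delta_t^\bullet]\!]\le15\gamma\sqrt\rho\,(\sqrt m\,M+\Lambda\sigma).$$

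The first bound is standard. The second shows that a Top-$k$ message is much smaller than the worst-case size of the buffer it comes from.

### 3.3 Convergence Rate of DeCo-SGD

Define
$$\mathcal N_\gamma=\frac{\gamma L\sigma^2}{n}+\gamma^2L^2\Big(\frac{\zeta^2}{\delta^2}+\frac{\sigma^2}{\delta}\Big),\qquad \mathcal B=\frac{\zeta^2/\delta+\sigma^2\Lambda^2}{E^2}.$$

**Theorem 1** (Convergence under retuning). *There are $c,C>0$, depending only on $J$ and $\rho$, with the following property. Let Assumptions 1–4 hold, and let*
$$E\ge\frac{Z}{c\sqrt\delta},\qquad \gamma\le\frac{c}{L(\tau+Z/\delta)}.$$
*Then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le C\Big(\frac{F_0}{\gamma T}+\mathcal N_\gamma+\mathcal B\Big).$$
*If $f$ is $\mu$-strongly convex, then also*
$$\mathbb Ef(x_T)-f^*\le C\Big(F_0\exp(-\gamma\mu T/2)+\frac{\mathcal N_\gamma+\mathcal B}{\mu}\Big).$$

**Remark 1** (Iterations to accuracy). Let $\epsilon\ge2C\mathcal B$, and take the largest permitted $\gamma$ with $C\mathcal N_\gamma\le\epsilon/4$. The average squared gradient norm is then at most $\epsilon$ after
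$$\mathcal O\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{\zeta/\delta+\sigma/\sqrt\delta}{\epsilon^{3/2}}+\frac{\tau+Z/\delta}{\epsilon}\Big)\cdot LF_0\tag{3}$$
iterations.

**Remark 2** (Fixed staleness). If $\tau_t$ is constant, we may take $E=\infty$, so $\mathcal B=0$ even when $\delta_t$ varies. The factor $(1-\delta/2)^{-\tau}$ in the rates of [1] does not appear in (3). The size of the staleness enters additively, while its changes interact with compression through $\mathcal B$.

## 4. Limits of Retuning in DeCo-SGD

### 4.1 Schedules Produced by DeCo

A *toggling schedule* has $\delta_t=\delta$ and switches between $\tau_0$ and $\tau_0+1$ every $E$ iterations, with some phase. Its skipped messages form one residue class modulo $2E$. Its repeated messages form that class shifted by $E$.

**Lemma 2** (Decisions of DeCo).

1. *If $\bar a=\delta$ and $b$ is a positive integer, DeCo returns staleness $b+1$ and ratio $\delta$.*
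2. *Let $\delta\le1/8$ and $b=\delta/2$. For $\bar a=\delta$, DeCo returns $(2,\delta)$. For $\bar a=4\delta/(2-\delta)$, it returns $(1,2\delta)$.*

Thus an alternating latency produces a toggling schedule. A fluctuating bandwidth can also change the staleness by itself.

### 4.2 Matching Lower Bounds

**Theorem 2** (Exact gradients). *Let $n\ge3$, $\sigma=0$ and $E\ge1$. For every $\tau_0\ge0$, there is a toggling schedule for which both statements below hold. For some $\tau_0\in\{2,\dots,E+1\}$, this schedule is generated by DeCo.*

1. *Let $\zeta>0$ and $0<\mu\le L/3$. There are convex $f_i$ with $f=\frac\mu2\|x\|^2$, satisfying Assumptions 1 and 3 with $Z^2=6$, such that from $x_0=0$ and for every $\gamma>0$,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\ge\frac{\zeta^2}{34+80\,\delta E^2}.$$
2. *Let $Z^2\ge13+80\,\delta E^2$. There are $f_i$ with convex average, satisfying Assumptions 1 and 3 with $\zeta=0$, and a point $x_0$, such that $f(x_t)\to\infty$ for every $0<\gamma\le1/L$.*

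**Theorem 3** (Identical workers). *Let $n\ge1$, $\sigma>0$, $\delta\le1/8$ and $E\ge10$. In each case below, there are a convex $L$-smooth $f=f_1=\dots=f_n$ and an oracle satisfying Assumption 2 with the following property. For every $\gamma>0$, starting from a minimizer, almost surely $f(x_t)\to\infty$ and $\|\nabla f(x_t)\|=G$ for all large $t$.*

1. *The latency is constant, and the measured bandwidth is drawn independently and uniformly from two values in each window. DeCo sets the schedule. Workers sample IID from one distribution on four convex losses. Here $G=\sigma/(50E)$.*
2. *The schedule is any toggling schedule, and the noise may depend on the past. Here $G\ge\sigma\ln(\min\{E,1/\delta\})/(80E)$.*

**Remark 3** (Sharpness). Take $Z\ge5$, $n\ge3$, $\delta\le1/8$ and $E\ge10$. Theorem 2 gives divergence for $E\le Z/(13\sqrt\delta)$, so the condition on $E$ in Theorem 1 is necessary up to a constant. For $E\ge1/\sqrt\delta$, the larger of the floors in Theorems 2(1) and 3(2) is $\Omega(\mathcal B)$. For IID sampling, we do not know whether the logarithm is needed.

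**Remark 4** (Contraction is not enough). Some compressor $\mathbf C$ with $\|v-\mathbf C(v)\|^2\le(1-\delta)\|v\|^2$ satisfies Theorem 2 with $\delta E^2$ replaced by $2\delta^2E^2$ (Appendix A.3). For it, divergence persists up to $E$ of order $Z/\delta$. Hence Theorem 1 cannot be derived from the contraction inequality.

### 4.3 Exactly-Once Aggregation

To remove the leak, the server remembers the last message it applied. Set $p_{-1}=-1$ and replace the last update in (1) by
$$p_t=\max\{p_{t-1},\,t-\tau_t\},\qquad x_{t+1}=x_t-\sum_{s=p_{t-1}+1}^{p_t}\Delta_s.\tag{4}$$
On a link that delivers in order, these messages have all arrived once message $t-\tau_t$ has. The rule therefore adds no traffic and no waiting.

**Theorem 4** (Convergence under arbitrary retuning). *Under Assumptions 1–3, run (4) with any schedule satisfying $0\le\tau_t\le\tau$ and $\delta_t\ge\delta$. Then Theorem 1 holds with $\mathcal B=0$, with absolute constants, and with no condition on $E$. In particular, (3) holds for every $\epsilon>0$.*

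Table 1 collects the results in the parameter range of Remark 3.

*Table 1. Worst-case effect of retuning.*

| Server rule | Retuning interval | Outcome |
|---|---|---|
| DeCo-SGD (1) | $E\le Z/(13\sqrt\delta)$ | Divergence, even with $\zeta=\sigma=0$ |
| DeCo-SGD (1) | $E\ge Z/(c\sqrt\delta)$ | Rate (3) down to a floor $\Theta(\mathcal B)$ |
| Exactly once (4) | Any | Rate (3), no floor |

## 5. Related Work

**Compression with error feedback.** Error feedback originates in [2]. Our descent argument builds on the virtual sequences of [3], [5], [6], and the terms of (3) are those found there for compression and delay separately. Tight analyses over the class of contractive compressors appear in [7], [8]. In these works every message is applied once. Top-$k$ without error feedback can diverge [9], and biased gradients are known to cause error floors [10]. Here error feedback is present, and the bias is created by the schedule.

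**Adaptive and latency-tolerant training.** DC2 [11] adapts the compression ratio to the network. Varying delays are analyzed without compression in [12] and with sparsification in [13]. The closest work is [1], whose convergence theorems assume fixed parameters. The runs whose schedules are plotted in its appendix keep $\tau=2$, so they have no leak. Rule (4) follows the idea of mass conservation used for consensus over lossy links [14].

**Cup games.** Top-$k$ with error feedback resembles a game in which cups are filled and the fullest are emptied. Dietz and Sleator [15] proved a logarithmic backlog bound for that game, and constant filling rates are studied as bamboo trimming [16]. Lemma 1 is an analogue for signed, Euclidean and martingale inputs. The proof of Theorem 3(2) adapts the classical harmonic filling strategy to noise of mean zero.

## 6. Conclusion

We determined how often DeCo-SGD can change its staleness. The critical interval is of order $Z/\sqrt\delta$, and every finite interval leaves a worst-case error floor. The floor is governed by the peak size of a Top-$k$ message. It disappears when the server applies each message exactly once, and the retuning interval can then be chosen to suit the network alone.

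## Appendix A. Detailed Proofs

### A.1 Technical Results

**Proof of Lemma 1.** Extend the process to negative times with zero input. Let $M_s=[\![\nabla f_\bullet(x_s)]\!]$ for $s\ge0$, and $M_s=0$ for $s<0$.

*The buffer.* Contraction of Top-$k$ gives
$$[\![e_{s+1}^\bullet]\!]^2\le(1-\delta)\big(([\![e_s^\bullet]\!]+\gamma M_s)^2+\gamma^2\sigma^2\big).$$
By induction,
$$[\![e_s^\bullet]\!]\le\gamma\sum_{r<s}(1-\delta)^{(s-r)/2}M_r+\gamma\sigma\sqrt{m-1}.$$
Since $\sum_{j\ge1}\exp(-\frac j{4m})\le4m$, we obtain
$$[\![e_s^\bullet]\!]\le\gamma\big(4mM\exp\tfrac{t-s}{4m}+\sqrt m\,\sigma\big)\qquad(s\le t).\tag{5}$$
This proves the first claim, which does not involve $\rho$.

*Energy above a level.* Put $M'=M\exp(1/4)$. Fix a time $r=t-j$ with $1\le j\le m$, and $\mathcal F_r$-measurable levels $\ell^i\ge0$. Define
$$\Psi^i(v)=\sum_{l=1}^d(|v_l|-\ell^i)_+^2,$$
the squared distance from $v$ to the cube $[-\ell^i,\ell^i]^d$. Let
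$$A_s^2=\frac1n\sum_i\mathbb E\,\Psi^i(e_s^i),\qquad B_s^2=\frac kn\sum_i\mathbb E\,(\|e_s^i\|_\infty-\ell^i)_+^2.$$

At least $k$ entries are transmitted, and each is at least as large in magnitude as every retained entry. Hence
$$\Psi^i(e_{s+1}^i)+k(\|e_{s+1}^i\|_\infty-\ell^i)_+^2\le\Psi^i(e_s^i+\gamma g_s^i).$$
Bound the right side by the squared distance to the projection of $e_s^i$ onto the cube. That projection is $\mathcal F_s$-measurable, so the cross term with the noise has mean zero. Thus
$$A_{s+1}^2+B_{s+1}^2\le(A_s+\gamma M')^2+\gamma^2\sigma^2\qquad(r\le s<t).$$

Let $Q_s^2=A_s^2+\sum_{r<s'\le s}B_{s'}^2$. Then $Q_{s+1}^2\le(Q_s+\gamma M')^2+\gamma^2\sigma^2$, and induction gives $Q_t\le A_r+\gamma jM'+\gamma\sqrt j\,\sigma$.

There are $\lceil j/2\rceil$ times $r'$ with $0\le t-r'<j/2$. For one of them, which is deterministic,
$$B_{r'}\le\sqrt{2/j}\,A_r+\sqrt2\,\gamma(\sqrt j\,M'+\sigma).\tag{6}$$

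*Halving the distance to $t$.* Let $Y_s^2=\frac kn\sum_i\mathbb E\|e_s^i\|_\infty^2$. Apply (6) with $j=m$ and $\ell^i=0$, and bound $A_r$ by (5). This gives a time $t_1$ with $t-t_1<m/2$ and
$$Y_{t_1}\le\sqrt2\,\gamma(5\sqrt m\,M'+2\sigma).$$
While $t_l<t$, apply (6) with $r=t_l$ and $\ell^i=\|e_{t_l}^i\|_\infty$, so that $A_r=0$. We obtain a time $t_{l+1}$ with $t-t_{l+1}<m2^{-l-1}$ and
$$Y_{t_{l+1}}\le Y_{t_l}+B_{t_{l+1}}\le Y_{t_l}+\sqrt2\,\gamma(2^{-l/2}\sqrt m\,M'+\sigma).$$
We reach $t$ in at most $\log_2m$ such steps. Summing gives $Y_t\le\gamma(14\sqrt m\,M+3\Lambda\sigma)$. The second claim now follows from $\|\Delta_t^i\|\le\sqrt{k_t}\,\|e_t^i\|_\infty+\gamma\|g_t^i\|$. ∎

**Proof of Lemma 2.** For a fixed ratio below $1$, $\phi$ increases with the staleness. In part 1, every candidate has ratio $\delta$, so the smallest candidate $b+1$ is chosen.

In part 2, only $\tau'=1$ and $\tau'=2$ compete. Let $\psi(x)=\frac{1-x/2}{1-x}$, which is increasing. Then $\tau'=1$ is strictly better exactly when
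$$(1-b)\,\psi((1-b)\bar a)>(1-\bar a/2)\,\psi(\bar a).$$
For $\bar a=\delta=2b$, the reverse strict inequality holds. For $\bar a=4\delta/(2-\delta)$, we have $(1-b)\bar a=2\delta$. The left side is then at least $1+\delta/2$. The right side is $1+\frac{\bar a^2}{4(1-\bar a)}\le1+2\delta^2$, which is smaller. ∎

### A.2 Proof of Theorem 1

Let $\varepsilon\in(0,1]$ be a small constant to be fixed, and set $c=\varepsilon^2/8$. The symbol $\lesssim$ hides factors that depend only on $J$ and $\rho$. Put
$$W=\frac{\varepsilon}{\gamma L},\qquad E'=\min\{E,\lfloor W\rfloor\},\qquad \Phi=\frac{\sqrt m\,\zeta+\Lambda\sigma}{E'}+\frac{m\zeta+\sqrt m\,\sigma}{W}+\frac{\sigma}{\sqrt{nW}}.$$
The hypotheses give $W\ge8(\tau+Zm)/\varepsilon$ and $E'\ge Z\sqrt m/\varepsilon$.

Define
$$G_t=[\![\nabla f(x_t)]\!],\qquad H_t=\max_{0\le s\le t}G_s\exp\big(-\tfrac{t-s}W\big).$$
For $s\le t$, we have $H_s\le H_t\exp\frac{t-s}W$. By Assumption 3 and $W\ge4m$, Lemma 1 applies at each time $s$ with $M=\zeta+ZH_s$. Hence, for $t-2W\le s\le t$,
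$$[\![e_s]\!]\lesssim\gamma\big(m(\zeta+ZH_t)+\sqrt m\,\sigma\big),\qquad [\![\Delta_s]\!]\lesssim\gamma\big(\sqrt m\,(\zeta+ZH_t)+\Lambda\sigma\big).\tag{7}$$

**Step 1: Spreading the leak.** Define a virtual sequence by $\hat x_0=x_0$ and
$$\hat x_{t+1}=\hat x_t-\gamma g_t+\gamma\beta_t,\qquad \beta_t=\frac1{\gamma E'}\sum_{r=t-E'+1}^{t}\lambda_r,$$
where $\lambda_r=0$ for $r\le0$. At most one leak in this sum is nonzero. A leak $\lambda_r$ is a signed sum of at most $J$ messages with indices in $[r-\tau,r-1]$. So $\beta_t$ is $\mathcal F_t$-measurable, and (7) gives $[\![\beta_t]\!]\lesssim\varepsilon H_t+\Phi$.

By (2),
$$x_t-\hat x_t=e_{t'}+\gamma\sum_{s=t'}^{t-1}g_s+\sum_{r<t}\Big(1-\frac{t-r}{E'}\Big)_+\lambda_r.$$
The first term is bounded by (7). The second has $[\![\cdot]\!]$-norm $\lesssim\gamma(\tau H_t+\sigma\sqrt{\tau/n})$. The third has norm at most $\gamma E'\|\beta_t\|$. With $D_t=L[\![x_t-\hat x_t]\!]$ and $\gamma L=\varepsilon/W$, we conclude that
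$$D_t+[\![\beta_t]\!]\lesssim\varepsilon H_t+\Phi.\tag{8}$$

**Step 2: Bounding past gradients by the present one.** Let $\hat G_t=[\![\nabla f(\hat x_t)]\!]$. For $s\le t$, smoothness gives
$$G_s\le\hat G_t+D_s+\frac\varepsilon W\sum_{r=s}^{t-1}\big(G_r+[\![\beta_r]\!]\big)+\frac{\varepsilon\sigma}{W}\sqrt{\frac{t-s}{n}}.$$
Multiply by $\exp(-\frac{t-s}W)$ and apply (8). For $s\le r\le t$ and $j\ge0$, use

- $H_r\exp(-\frac{t-s}W)\le H_t\exp(-\frac{r-s}W)$;
- $\sum_{j\ge0}\exp(-j/W)\le2W$;
- $j\exp(-j/W)\le W$ and $\sqrt j\exp(-j/W)\le\sqrt W$.

Maximizing over $s$ gives $H_t-\hat G_t\lesssim\varepsilon H_t+\Phi$. For small $\varepsilon$, it follows that
$$G_t\le H_t\lesssim\hat G_t+\Phi,\qquad D_t+[\![\beta_t]\!]\lesssim\varepsilon\hat G_t+\Phi.\tag{9}$$

**Step 3: Descent.** The conditional mean of $g_t-\beta_t$ is $\nabla f(x_t)-\beta_t$. Use smoothness, $\gamma L\le1$, and the identity $-2\langle a,v\rangle+\|v\|^2=\|a-v\|^2-\|a\|^2$. They give
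$$\mathbb Ef(\hat x_{t+1})\le\mathbb Ef(\hat x_t)-\frac\gamma2\hat G_t^2+\frac\gamma2\big(D_t+[\![\beta_t]\!]\big)^2+\frac{L\gamma^2\sigma^2}{2n}.$$
Note that $L\gamma\sigma^2/n\le\Phi^2$. By (9), we can fix $\varepsilon$ so that, for some $C'=C'(J,\rho)$,
$$\mathbb Ef(\hat x_{t+1})\le\mathbb Ef(\hat x_t)-\tfrac\gamma4\hat G_t^2+C'\gamma\Phi^2.\tag{10}$$
Since $1/E'\le1/E+2/W$ and $\Lambda\le2\sqrt m$, we now have $\Phi^2\lesssim\mathcal N_\gamma+\mathcal B$. Summing (10) and using (9) proves the first claim.

For the second claim, let $\hat F_t=\mathbb Ef(\hat x_t)-f^*$, so that $2\mu\hat F_t\le\hat G_t^2\le2L\hat F_t$. Then (10) gives
$$\hat F_T\le(1-\gamma\mu/2)^TF_0+2C'\Phi^2/\mu.$$
Finally, by smoothness and (9),
$$\mathbb Ef(x_T)-f^*\le\hat F_T+\frac{\hat G_TD_T}{L}+\frac{D_T^2}{2L}\lesssim\hat F_T+\frac{\Phi^2}{\mu}.\qquad∎$$

### A.3 Proof of Theorem 2

Split the coordinates into $m$ consecutive blocks of size $k$, with normalized indicator vectors $u_1,\dots,u_m$. On their span, $\mathrm{Top}_k$ sends the block whose coefficient is largest in magnitude, with ties going to the lowest index.

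Call $u=u_m$ the *marked* block and the others *decoys*. Put
$$N=m-1,\qquad w=N^{-1/2}\sum_{j\le N}u_j,\qquad y=\langle u,x\rangle,\qquad z=\langle w,x\rangle.$$

**Lemma 3** (Locking). *Let $P=2E$, $A=\frac{N-1/(2P)}{P-1}$ and $\alpha=A/\sqrt N$. Then $\alpha^{-2}\le8\delta E^2$. Suppose a worker's gradient is a fixed positive multiple of $\alpha u\pm w$. Then it eventually sends the marked block exactly at the indices of one residue class modulo $P$. The order in which blocks are sent does not depend on the multiple, the sign or $\gamma$.*

*Proof.* We have $A\ge N/P$, so $\alpha^{-2}\le P^2/N\le8\delta E^2$.

Selection depends only on relative magnitudes. We may therefore assume that each decoy gains $1$ per step and the marked block gains $A$. The *age* of a block is the number of inputs it holds, including the current one. Decoys are served oldest first, hence cyclically. Let $\theta_t$ be the largest decoy age at step $t$.

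After the first $N$ steps, $\theta_t\ge N>A(P-1)$. From then on, the marked block is never sent at an age below $P$. Its transmissions are thus separated by at least $P-1$ decoy transmissions.

Consider a late step $t$ at which the marked block has age at least $P$. Since the oldest decoy was last sent, there have been $N-1$ decoy transmissions and $\theta_t-N$ marked ones. Each marked one was followed by at least $P-1$ consecutive decoy transmissions before $t$. Hence
$$\theta_t\le N+\frac{N-1}{P-1}=\frac{NP-1}{P-1}<AP,$$
and the marked block is sent. Its period is therefore eventually exactly $P$. ∎

Let $s^*$ be the residue in Lemma 3. Choose the toggling schedule that lowers the staleness at times $r\equiv s^*+\tau_0+1\pmod{2E}$. It skips the messages in class $s^*$. For some $\tau_0\in\{2,\dots,E+1\}$, its switching times are multiples of $E$. By Lemma 2, DeCo then generates it when the latency alternates between $\tau_0-1$ and $\tau_0$.

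Form $\lfloor n/3\rfloor$ pairs of workers. They make up a fraction $\omega\in[\frac25,\frac23]$ of all workers. The two members of a pair take opposite signs in the formulas below.

**Part 1.** Let $G^2=\zeta^2/(8.5+20\delta E^2)$, and set
$$f_i=\frac G\omega\Big(y\pm\frac z\alpha\Big)\quad\text{(paired)},\qquad f_i=\frac{\frac\mu2\|x\|^2-Gy}{1-\omega}\quad\text{(unpaired)}.$$
Then $f=\frac\mu2\|x\|^2$, each $f_i$ is $3\mu$-smooth, and
$$\tfrac1n\textstyle\sum_i\|\nabla f_i\|^2\le\tfrac52G^2(1+\alpha^{-2})+6G^2+6\|\nabla f\|^2\le\zeta^2+6\|\nabla f\|^2.$$

Decoy messages cancel within each pair, so $x_t=y_tu$. The gradients of unpaired workers thus lie in one block and pass uncompressed. By Lemma 3, all late marked messages of paired workers are skipped. For all large $t$,
$$y_{t+1}=y_t+\gamma(G-\mu y_{p_t}).$$

Suppose that $\frac1T\sum_{t<T}\mu^2y_t^2\le\vartheta^2G^2/4$ for some $\vartheta\in(0,1)$ and infinitely many $T$. Each message is applied at most twice, and $2\sum_{t<T}\mu|y_t|\le\vartheta GT$ by Cauchy–Schwarz. Therefore
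$$y_{T-1}\ge\gamma(1-\vartheta)GT-\mathcal O(1).$$
This contradicts $y_{T-1}^2=\mathcal O(T)$. The limit inferior is thus at least $G^2/4$.

**Part 2.** Define $h$ by $h(0)=0$ and $h'(y)=\max\{-1,\min\{y,1\}\}$. Take a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le1$, equal to $0$ for $y\le1$ and to $1$ for $y\ge3$. Set
$$f_i=\frac2\omega\Big(h(y)\pm\frac{\chi(y)\sin z}{\alpha}\Big)\quad\text{(paired)},\qquad f_i=-\frac{h(y)}{1-\omega}\quad\text{(unpaired)}.$$
Then $f=h(y)$. Since $\|\nabla(\chi(y)\sin z)\|\le|h'(y)|$,
$$\tfrac1n\textstyle\sum_i\|\nabla f_i\|^2\le(13+10\alpha^{-2})\|\nabla f\|^2\le Z^2\|\nabla f\|^2.$$

While $y\ge3$ and $z=0$, the paired gradients are those of Lemma 3. Their decoy messages cancel. Their marked messages lower $y$ by at most $\gamma C_0$ in total, where $C_0$ does not depend on $\gamma$. The unpaired workers raise $y$ by $\gamma$ at every step with $p_t\ge0$. Starting from $x_0=y_0u$ with $y_0\ge3+\gamma C_0$, the iterates stay in this region and $y_t\to\infty$.

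All gradients are Lipschitz. Multiplying the $f_i$ by a small constant makes them $L$-smooth and only rescales $\gamma$. One choice of $y_0$ then serves all $\gamma\le1/L$. ∎

**Proof of Remark 4.** On $\mathbb R^2$, with standard basis $u,w$, define
$$\mathbf C(v)=\big(v_1\mathbf 1\{|v_1|>|v_2|\},\ 2\delta v_2\big).$$
If $|v_1|\le|v_2|$, the squared error is at most $\|v\|^2-2\delta v_2^2\le(1-\delta)\|v\|^2$. Otherwise it equals $(1-2\delta)^2v_2^2$, which obeys the same bound.

Multiples of $u$ pass unchanged. Under the constant input $(\alpha,\pm1)$, the second components of the two messages cancel, and the magnitude of the compressor's second argument tends to $1/(2\delta)$. Take $\alpha^{-1}=2\delta(P-\frac12)$. The first coordinate is then eventually sent exactly once every $P$ steps. The proof above now applies with $\alpha^{-2}\le16\delta^2E^2$. ∎

### A.4 Proof of Theorem 3

Keep the block notation. Let $f=h(y)$, where now $h'(y)=\max\{-G,\min\{Ly,G\}\}$, and let $x_0=0$. Workers use independent copies of the oracle. Buffers and messages are measured in units of $\gamma$.

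An *$(\alpha,q)$-sample* is a marked coefficient that equals $\alpha$ with probability $1-q$, and takes the *rare* value $\alpha+(h'(y)-\alpha)/q$ otherwise. Its mean is $h'(y)$, and its variance is at most $(\alpha+G)^2/q$.

All stochastic gradients below are bounded, and by contraction so are all buffers and messages. We use the strong law for bounded martingale differences. With (2) and $h'\le G$, it shows that $y_t\to\infty$ almost surely, provided the long-run average of the marked leak per iteration exceeds $G$. By the same law, each leak may be replaced by its conditional mean at the start of its window or cycle. It therefore suffices to bound these means for one worker.

**Part 1.** Use the latency and the two bandwidths of Lemma 2(2). A *low* window has staleness $2$ and sends one block per step. A *high* window has staleness $1$ and sends two. The message at position $E-1$ of a window is skipped at a change from low to high, and repeated at a change from high to low. We condition on the sequence of windows.

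Set
$$\alpha=\frac{4\sigma}{5E},\qquad G=\frac\alpha{40},\qquad q=\frac1{4E},\qquad \theta=\big(E-\tfrac32\big)\alpha.$$
The marked coefficient of the gradient is an $(\alpha,q)$-sample. The $u_1$-coefficient is $\pm\theta$, with an independent fair sign, and all other coefficients vanish. This is IID sampling from four convex losses. The variance is at most $\theta^2+4E(\alpha+G)^2\le\sigma^2$.

*High windows.* Every step empties the buffer. A repeated message is thus a plain stochastic gradient, and the mean marked leak is at least $-G$.

*Low windows.* At each step, at least one of the two blocks holds only its current input. So either the decoy has magnitude $\theta$, or the marked coefficient is at most $\alpha$. In both cases the marked buffer is at most $\theta$ after the step.

A rare value is at most $\alpha-3.9E\alpha$. Suppose it is not sent in its own step. Then the decoy is sent, and has magnitude $\theta$ at the next step. The marked coefficient at that step is at most $\theta+2\alpha-3.9E\alpha<-\theta$, so it is sent.

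A message can therefore contain rare values only from its last two steps. The negative part of each input has mean at most $\alpha+G$. Hence the negative part of a skipped marked coefficient has mean at most $2(\alpha+G)$.

*A low window after a high one.* The buffer starts empty. With probability at least $3/4$, the first $E-1$ samples are not rare. On that event, the marked block is first sent at position $E-1$, with coefficient $(E-1)\alpha$.

Almost surely, the patterns low–high, high–low and high–low–high have frequencies $\frac14$, $\frac14$ and $\frac18$. The average marked leak per window is therefore at least
$$\frac3{32}(E-1)\alpha-\frac{\alpha+G}{2}-\frac G4=\frac{15E-98}{4}\,G.$$
This exceeds $EG$ for $E\ge10$.

**Part 2.** Set
$$\eta=\frac\sigma4,\qquad K=\min\Big\{\lfloor\sqrt E\rfloor,\Big\lfloor\frac{m-1}2\Big\rfloor\Big\},\qquad \alpha_j=\frac{\eta}{2j-1},\qquad U=\sum_{j=1}^K\alpha_j,\qquad G=\frac U{5E}.$$
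Then $K\ge3$, and $U\ge\frac\eta2\ln(2K+1)\ge\frac\eta4\ln\min\{E,m\}$. This gives the stated bound on $G$. Also $\frac43\eta\le U\le\frac{K+2}3\eta$, so $(2K+1)G\le\eta/3$.

For each skipped index $s\ge K$, we add noise in two phases. There is no noise at other times. The buffer will be empty at the start of each filling phase.

*Filling, at steps $s-K,\dots,s-1$.* Start with $2K$ *active* decoys. For $j=K,\dots,1$, do the following at step $s-j$, when $2j$ decoys are active.

- Give a uniformly random active decoy the input $-\eta$, and give the other active decoys $\alpha_j$.
- Give the marked block an independent $(\alpha_j,q_j)$-sample, where $q_j=\frac1{5(2j-1)^2}$.
- Retire the decoy that received $-\eta$, and then the remaining active decoy of lowest index.

The decoy inputs have mean zero and squared norm at most $2\eta^2$. Since $G\le\alpha_j/3$, the marked input has variance at most $9\eta^2$. So Assumption 2 holds.

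A decoy that stays active is never sent, because the second retired decoy has the same value and a lower index. All decoy values therefore lie in $[-\eta,U]$. Since $\sum_jq_j\le\pi^2/40<1/4$, with probability at least $3/4$ no rare value occurs.

On that event, the marked block has the same value as the active decoys and is not sent either. At step $s-1$, it and one decoy reach $U$, while all other decoys lie in $[-\eta,U-\eta]$. That decoy is sent. At step $s$, the marked coefficient is at least $U-G>\max\{\eta,U-\eta\}$. It is sent, and the server skips it.

On the complementary event, the marked buffer after step $s-1$ has magnitude at most $U$, since a larger value would have been sent. The skipped marked coefficient is then at least $-U-G$. Its overall mean is thus at least $U/2-G$.

*Clearing, at steps $s+1,\dots,s+2K+1$.* Whenever the largest decoy has magnitude in $(0,\eta/2)$, give it the input $\pm\eta$ with a fair sign. While a nonzero decoy remains, the compressor then sees a decoy of magnitude at least $\eta/2$.

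The marked block wins against such a decoy at most once, because afterwards its magnitude is at most $(2K+1)G<\eta/2$. All decoys are therefore cleared, and one more step clears the marked block.

Since $2K+3\le E$, the repeated message $s+E$ is an exact gradient, with marked leak at least $-G$. The buffer stays empty until the next filling phase. The mean marked leak per $2E$ iterations is at least
$$U/2-2G=\big(\tfrac52E-2\big)G>2EG.\qquad∎$$

### A.5 Proof of Theorem 4

Rule (4) gives $x_t=x_0-S_{p_{t-1}}$, with $t-\tau\le p_{t-1}+1\le t$. So (2) holds with every leak equal to zero. Repeat Appendix A.2 with $\beta_t=0$ and without the first term of $\Phi$. Only the first bound of Lemma 1 is used, so $E$, $J$ and $\rho$ play no role. ∎
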